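# RingCount: Exact Vote Counts in log₂N + 0.532… + o(1) Expected Bits per Worker, and No Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSignSGD requires each of $N$ workers to learn the exact count of one-bit votes on each of $d$ coordinates. Its collective, VoteReduce, sends about $1+\lceil\log_2(N+1)\rceil$ bits per worker and coordinate. We determine the optimum over all point-to-point protocols with shared randomness, measured as expected traffic on the worst input. When $N\to\infty$ and $d/\log^2N\to\infty$, it equals $\log_2N+\gamma+o(1)$, where

$$\gamma=\log_2\int_0^1 q^{-2q}(1-q)^{-2(1-q)}\,dq-1\approx0.532 .$$

The lower bound allows arbitrary coding, arbitrary interaction, and error probability $o(1/\log N)$. The matching protocol, RingCount, never errs, although its decoder is not computationally efficient. Zero-error protocols that route each shard through one owner, as VoteReduce does, cannot reach this optimum. We find their exact large-$d$ cost for every $N$; its limiting constant is approximately $0.745$. At 128 workers and large $d$, recoding VoteReduce's second phase saves 13.8% of its traffic, and no zero-error protocol saves more than 16.4% in the worst case. The zero-error characterization extends to sums of integers from any fixed range.

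## 1 Introduction

AdaSignSGD (Anonymous, 2027) derives each coordinate's update from the number of workers whose local momentum is nonnegative. Every replica needs this count. VoteReduce supplies it in two phases: workers send their votes to a shard owner, and the owner returns the counts in fields of $\lceil\log_2(N+1)\rceil$ bits. Exact counts therefore account for most of the optimizer's traffic.

No fixed-width field for a count can be shorter. However, this does not make the collective optimal. A vote and a count carry information about each other, and a relayed message might serve for both aggregation and distribution. Cut-set arguments cannot settle the matter, because a directed cycle carrying $\log_2N$ bits on each link satisfies every cut constraint. We therefore ask: *how many bits are needed for every worker to learn the exact vote counts?*

**Our approach.** The lower bound charges the information on each link to both of its endpoints. For the upper bound, workers guess the leading digit of each count from a hash and their own votes. They then compress their votes against that guess. To rule out hash errors, they add their guesses to the trailing digits as these travel around a ring. The returning sum, together with one short checksum per worker, proves that all guesses were correct. Since the workers need the trailing digits anyway, this certificate adds vanishing overhead.

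There are three contributions. First, we prove matching bounds with the additive constant $\gamma$ (Theorems 1 and 2). Second, we determine the large-$d$ cost of zero-error owner sharding for every $N$ and show that this architecture is asymptotically suboptimal (Theorem 3). Third, we give the optimal zero-error constant for any fixed integer alphabet (Theorem 4).

## 2 Related Work

**All-reduce bounds.** Patarasuk & Yuan (2009) and Ballan & Cohen (2026) prove bandwidth optimality for schedules whose messages are partial reductions of fixed size. Zhou & Sun (2026) allow arbitrary codes for finite-field sums and obtain bounds within a factor of two on complete networks. Kowshik & Kumar (2012) study zero-error block computation of threshold functions of a sum, with exact results on trees and a factor-two result on complete graphs. Both of the latter converses use cuts. To our knowledge, the additive constant for integer counts has not been determined before.

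**Data exchange.** Hashing against a receiver's side information is due to Slepian & Wolf (1973). With small error, two parties can exchange $X$ and $Y$ using about $H(X\mid Y)+H(Y\mid X)$ bits. Our guessing step uses incremental hashing as in Tyagi et al. (2018). El Gamal & Orlitsky (1984) show that zero-error exchange costs at least $H(X,Y)$ when all input pairs are possible. The lower bound in Theorem 3 applies their argument to each link.

**Equality testing.** Alon et al. (2017) test equality on a cycle by transmitting terms of an arithmetic progression whose difference lies in a set of the type constructed by Behrend (1946). Our certificate uses their progression and Behrend's convexity argument. The new step is to start the progression at data that every worker must receive, and to use the resulting test to certify compression in both directions.

**Entropy methods.** We use Shearer's inequality (Chung et al., 1986). The observation that a party's links determine its input also appears in lower bounds for secure computation (Data et al., 2016).

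## 3 Motivation: Votes and Counts Predict Each Other

Logarithms are base two, $h$ is the binary entropy function, and

$$J_s=\int_0^1 2^{s\,h(q)}\,dq,\qquad \gamma=\log J_2-1,\qquad \gamma_{\rm own}=\log J_1 .$$

The following heuristic explains these constants. The proofs do not depend on it.

Suppose the positive fraction $c/N$ has a density $w$ symmetric about $1/2$. Then $H(c)\approx\log N-\int w\log w$, and a worker's vote shares about $1-\int wh$ bits with the count. Sending the vote and the count separately costs $1+H(c)$. Saving their shared information $s$ times leaves

$$\log N+1-s+\int w\,(sh-\log w)\ \le\ \log N+1-s+\log J_s ,$$

with equality for $w\propto2^{sh}$. For $s=0,1,2$, the additive constants are $1$, $\gamma_{\rm own}\approx0.745$, and $\gamma\approx0.532$.

One saving is easy, because the owner knows each vote when it replies. The second requires the first speaker to compress against data it has not seen. That calls for hashing, which can fail.

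## 4 RingCount: Optimal Exact Counting

### 4.1 Communication model

There are $N\ge2$ workers. Worker $n$ holds only $\mathbf b^{(n)}\in\{0,1\}^d$, and every worker must output $\mathbf c=\sum_n\mathbf b^{(n)}$.

A protocol has shared random coins and a fixed finite number of synchronous rounds. A worker's *view* consists of its input, the coins, and the messages it has received. Its messages and output are arbitrary functions of its view. Any worker may send to any other, and each message has one recipient.

Messages are self-delimiting: given the receiver's view, the strings that can arrive next from a given sender form a prefix-free set. Thus silence and timing carry no free information.

The *traffic* $T$ is the expected total number of bits sent, maximized over inputs and divided by $Nd$. The *error* $\epsilon$ is the probability that some output is wrong, also maximized over inputs. Minimum-width VoteReduce has $\epsilon=0$ and

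$$T=(1-1/N)\bigl(1+\lceil\log(N+1)\rceil\bigr).$$

### 4.2 A lower bound for all protocols

**Theorem 1 (Traffic lower bound).** *Every zero-error protocol satisfies*

$$T\ \ge\ \log(N+1)+\gamma-\frac{\log(5N)}{N}. \tag{1}$$

*For error $\epsilon>0$, the bound holds after subtracting $3/d+3\epsilon\log(N+1)$.*

The hard inputs are votes from the homogeneous Gaussian model of Anonymous (2027). Each coordinate's sign probability $\Phi(\mu_i/\sigma_i)$ is drawn independently from the density $4^h/J_2$ and is hidden from the workers.

### 4.3 From guessed digits to exact counts

Let $N\ge32$, $M=\lceil N^{4/5}\rceil$, and $K=\lceil N/M\rceil$. Then $K<N^{2/5}$, so $K^2<M$. Worker 1 is the owner. The other workers form $\lceil(N-1)/K\rceil$ rings of at most $K$ workers each.

For a digit $a\in\{0,\dots,K\}$ and a vote $b$, define

$$q_a=\frac{a+1}{K+2},\qquad B(b\mid a)=q_a^{\,b}(1-q_a)^{1-b},\qquad A(a\mid b)=\frac{2\cdot4^{h(q_a)}B(b\mid a)}{W},$$

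where $W=\sum_a4^{h(q_a)}$. The symmetry $q_{K-a}=1-q_a$ makes $A(\cdot\mid b)$ a probability law. Let $C(a'\mid a)$ equal $1-1/N$ if $a'=a$ and $1/(NK)$ otherwise.

These laws extend to vectors as products. To *send $x$ under $P$* means to send its Shannon codeword, of length $\lceil-\log P(x)\rceil$, preceded by a fixed-width length field.

**Algorithm 1: RingCount**

1. **Estimate.** The coins select $M$ workers uniformly with replacement, and an independent uniform shift $u\in\{0,\dots,M-1\}$. The selected workers send their votes to the owner. Let $\tilde c_i$ be $N$ times their mean vote on coordinate $i$, rounded down. The owner sets $a_i=\lfloor(\tilde c_i+u)/M\rfloor$.
2. **Guess.** Each worker $n\ge2$ obtains a guess $\mathbf a^{(n)}\in\{0,\dots,K\}^d$ of $\mathbf a$ by incremental hashing against $A(\cdot\mid\mathbf b^{(n)})$ (Lemma 3).
3. **Vote.** Each worker $n\ge2$ sends the integer $\|\mathbf a^{(n)}\|_2^2$, and sends $\mathbf b^{(n)}$ under $B(\cdot\mid\mathbf a^{(n)})$. The owner decodes using $B(\cdot\mid\mathbf a)$, reading an invalid codeword as the zero vector. It adds its own votes to obtain tentative counts $\mathbf c'$, and writes $c_i'+u=Ma_i'+r_i$ with $0\le r_i<M$.
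4. **Circulate.** The owner sends $\mathbf r$ to the first worker of each ring. Each worker adds its guess modulo $M$ and forwards the result. The last worker sends to the owner. Each message has $\lceil d\log M\rceil$ bits.
5. **Check.** The owner accepts if every reported squared norm equals $\|\mathbf a\|_2^2$ and every ring of size $j$ returns $\mathbf r+j\mathbf a$ modulo $M$. It sends this verdict to all workers.
6. **Output.** On acceptance, the owner sends $\mathbf a'$ under $C(\cdot\mid\mathbf a)$ to every worker. The worker in ring position $l$ recovers $\mathbf r$ by subtracting $l-1$ times its guess from the vector it received, modulo $M$. All workers output $Ma_i'+r_i-u$. On rejection, they run VoteReduce.

**Theorem 2 (Matching zero-error protocol).** *For $N\ge32$ and $d\ge1$, RingCount has zero error and*

$$T\le\log N+\gamma+O\!\left((N^{-1/5}+d^{-1/2})\log N\right), \tag{2}$$

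*with an absolute implied constant.*

Theorems 1 and 2 give the following characterization.

**Corollary 1.** *If $N\to\infty$ and $d/\log^2N\to\infty$, the optimal zero-error traffic is $\log N+\gamma+o(1)$. Allowing error $o(1/\log N)$ does not change this value.*

### 4.4 The cost of owner sharding

Call a protocol *owner-sharded* if the coordinates are split into fixed shards, each handled by a separate protocol that reads only that shard and uses only links incident to its owner. Arbitrary coding and interaction are allowed on those links.

For $c\in\{0,\dots,N\}$, let $\rho_c$ be the point of $\left[\frac{c-1}{N-1},\frac c{N-1}\right]$ nearest to $1/2$. Define

$$T_{\rm own}(N)=\Bigl(1-\frac1N\Bigr)\log\sum_{c=0}^N2^{h(\rho_c)}. \tag{3}$$

**Theorem 3 (Owner-sharded optimum).** *Every zero-error owner-sharded protocol has $T\ge T_{\rm own}(N)$. A deterministic two-round protocol with VoteReduce's shards and first phase has $T\le T_{\rm own}(N)+N/d$. Moreover,*

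$$T_{\rm own}(N)=\log N+\gamma_{\rm own}+O(\log N/N),\qquad \gamma_{\rm own}>\gamma .$$

This separation requires zero error. An owner-sharded protocol attains (2) with error at most $2^{-\sqrt d}$ (Remark 1).

### 4.5 Bounded integer inputs

Now let each input entry lie in $\{0,\dots,G\}$. This covers ternary votes, as well as nodes that first add the votes of $G$ local GPUs. For a law $\nu$ on this alphabet and $m\in[0,G]$, put

$$\psi_\nu(m)=\max_{p:\ \sum_xxp(x)=m}\Bigl\{2H(p)+\sum_xp(x)\log\nu(x)\Bigr\},\qquad \gamma_G=\max_\nu\ \log\int_0^G2^{\psi_\nu(m)}\,dm .$$

Here $p$ ranges over probability laws, and $0\log0=0$.

**Theorem 4 (Exact integer all-reduce).** *Fix $G\ge1$. If $N\to\infty$ and $d/\log^2N\to\infty$, the optimal zero-error traffic is $\log N+\gamma_G+o(1)$.*

## 5 Traffic at Practical Worker Counts

Table 1 evaluates the formulas at three worker counts used by Anonymous (2027). Block packing removes the ceiling from VoteReduce's count width.

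**Table 1: Bits per worker and coordinate as $d\to\infty$.** All entries are analytical. Lower bounds are rounded down.

| $N$ | VoteReduce | Block packing | Owner-sharded optimum (3) | Lower bound (1) |
|---|---|---|---|---|
| 8 | 4.38 | 3.65 | 3.39 | 3.03 |
| 32 | 6.78 | 5.86 | 5.60 | 5.34 |
| 128 | 8.93 | 7.95 | 7.69 | 7.47 |

At $N=128$, the two-round protocol is within 0.23 bits of the optimum over all zero-error protocols.

RingCount is an asymptotic construction. It uses many rounds and exhaustive-search decoding, and we claim no advantage for it at these sizes. The bounds concern one call to the collective. They do not cover free multicast, in-switch reduction, or side information retained from earlier training steps.

## 6 Conclusion

For long vectors, exact vote counts cost $\log N+\gamma+o(1)$ expected bits per worker and coordinate on the worst input. Reaching this value requires using the dependence between votes and counts in both directions. A ring can certify the resulting compression at vanishing cost, whereas zero-error owner sharding pays about $0.21$ additional bits. The constant for unrestricted deterministic protocols remains open; our results place it between $\gamma$ and $\gamma_{\rm own}$.

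## A Lower Bound for Arbitrary Protocols

Fix the coins. Write $X_n$ for worker $n$'s input, $X_{-n}$ for the other inputs, $X$ for all inputs, and $Z=\sum_nX_n$. A link's *history* lists its messages in both directions. Let $\Pi_n$ collect the histories of the links at worker $n$, and let $\Pi$ collect all histories. Worker $n$ receives $\ell_n$ bits in total. The two lemmas below also hold for bounded integer inputs.

**Lemma 1 (Product structure).** *The inputs that produce a given history on worker $n$'s links, up to any round, form a product set $U\times V$ in $(X_n,X_{-n})$. On this set, worker $n$'s view depends only on $X_n$, and all other views depend only on $X_{-n}$. If the protocol is correct on every input, then $\Pi_n$ determines $X_n$ and $Z$.*

*Proof.* Let $U$ contain the inputs on which worker $n$, fed the recorded incoming messages, produces the recorded outgoing messages. Define $V$ in the same way for the other workers acting together. Induction on rounds gives the first two claims.

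For a complete history, take $x,x'\in U$ and $v\in V$. Any other worker produces the same output on $(x,v)$ and $(x',v)$. Correctness forces $x=x'$. The history therefore determines worker $n$'s input, view, and output. □

We use Shearer's inequality in the following form. If each variable in a finite family belongs to exactly two of some given subfamilies, then the entropies of the subfamilies sum to at least twice the joint entropy. The same holds conditionally.

**Lemma 2 (Counting both endpoints).** *For any input law and any auxiliary random variable $Q$,*

$$\sum_n\mathbb E\ell_n\ \ge\ NH(Z)-\sum_nH(X_n)+2H(X\mid Z,Q)-\sum_nD_n, \tag{4}$$

*where $D_n=H(Z\mid\Pi_n,X_n)+2H(X_n\mid\Pi_n,Q)$.*

*Proof.* For fixed $X_n$, concatenate the received strings in order of round and sender. This gives a prefix-free code for $\Pi_n$. Hence

$$\begin{aligned}\mathbb E\ell_n&\ge H(\Pi_n\mid X_n)\\&=H(\Pi_n,X_n,Z)-H(Z\mid\Pi_n,X_n)-H(X_n)\\&\ge H(Z)+H(\Pi_n\mid Z,Q)-H(Z\mid\Pi_n,X_n)-H(X_n).\end{aligned}$$

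Each link has two endpoints, so Shearer's inequality gives

$$\sum_nH(\Pi_n\mid Z,Q)\ge2H(\Pi\mid Z,Q).$$

Finally,

$$H(\Pi\mid Z,Q)\ge H(X\mid Z,Q)-H(X\mid\Pi,Z,Q)\ge H(X\mid Z,Q)-\sum_nH(X_n\mid\Pi_n,Q).$$

Combining these inequalities proves (4). □

**Proof of Theorem 1.** Draw $Q=(Q_1,\dots,Q_d)$ with independent entries of density $w=4^h/J_2$. Given $Q$, let all votes be independent, with mean $Q_i$ on coordinate $i$.

*Error terms.* For a zero-error protocol, almost every choice of coins is correct on all inputs. Lemma 1 then gives $D_n=0$.

Otherwise, let $e$ be the error probability under this input law for the fixed coins, and put $F=1+ed\log(N+1)$. Fano's inequality gives $H(Z\mid\Pi_n,X_n)\le F$.

Given $Q$, the inputs $X_n$ and $X_{-n}$ are independent. By Lemma 1, they remain independent after conditioning on $\Pi_n$. Thus

$$H(X_n\mid\Pi_n,Q)=H(X_n\mid\Pi_n,X_{-n},Q)\le F.$$

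For the last inequality, simulate another worker from $(\Pi_n,X_{-n})$, subtract the known inputs from its output, and apply Fano's inequality. Hence $D_n\le3F$.

*Main terms.* Consider one coordinate, with count $c$. If its sign probability were uniform on $[0,1]$, then $c$ would be uniform on $\{0,\dots,N\}$. Data processing for relative entropy therefore gives

$$H(c)\ge\log(N+1)-\int w\log w .$$

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi \mathrm e\,(v+1/12))$ (Cover & Thomas, 2006). Here $v\le N/4$ and $N\ge2$, so $H(c\mid Q)\le\frac12\log(5N)$. It follows that

$$H(X\mid Z,Q)=H(X\mid Q)-H(Z\mid Q)\ge d\Bigl(N\int wh-\tfrac12\log(5N)\Bigr).$$

Also $H(X_n)\le d$ and $H(Z)=dH(c)$. After division by $Nd$, the main terms of (4) are at least

$$\log(N+1)-1+\int w\,(2h-\log w)-\frac{\log(5N)}N .$$

The integral equals $\log J_2$. Averaging over the coins and using $\mathbb Ee\le\epsilon$ completes the proof. □

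## B Exactness and Traffic of RingCount

Fix the input and set $\Delta=\lceil\sqrt d+\log N\rceil$. All values of $A$, $B$, and $C$ are at least $N^{-O(1)}$. Every vector codeword therefore has $O(d\log N)$ bits. Length fields and squared norms take $O(\log(dN))$ bits.

**Lemma 3 (Guessing).** *Condition on Step 1, and let $\lambda_n=-\log A(\mathbf a\mid\mathbf b^{(n)})$. Using at most $\lambda_n+O(\sqrt d\log N)$ bits, worker $n$ can obtain a guess that is wrong with probability at most $2^{-\Delta}$.*

*Proof.* Fresh shared coins assign an independent uniform bit string to every vector in $\{0,\dots,K\}^d$. By stage $j\ge1$, the owner has sent the first $(j+1)\Delta+j$ bits of the string assigned to $\mathbf a$. The worker searches for a match in

$$L_j=\{\mathbf v:\ A(\mathbf v\mid\mathbf b^{(n)})\ge2^{-j\Delta}\}.$$

It replies with one bit saying whether it found one. If so, it stops and takes the lexicographically first match.

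Since $|L_j|\le2^{j\Delta}$, the probability of any false match is at most $\sum_{j\ge1}2^{-\Delta-j}=2^{-\Delta}$. The true vector matches at stage $\lceil\lambda_n/\Delta\rceil$, so the exchange stops by then. Its length is at most

$$\lambda_n+2\Delta+2\lambda_n/\Delta+2=\lambda_n+O(\sqrt d\log N).\qquad\square$$

**Lemma 4 (Certificate).** *The owner accepts if and only if every guess equals $\mathbf a$.*

*Proof.* Correct guesses pass both tests. Conversely, suppose a ring with workers $n_1,\dots,n_j$ passes. Then

$$\sum_{l=1}^j\mathbf a^{(n_l)}\equiv j\mathbf a\pmod M.$$

All entries on both sides lie in $[0,K^2]$, and $K^2<M$. Equality therefore holds over the integers. The norm test now gives

$$\sum_l\|\mathbf a^{(n_l)}-\mathbf a\|_2^2=\sum_l\|\mathbf a^{(n_l)}\|_2^2-2\Bigl\langle\sum_l\mathbf a^{(n_l)},\mathbf a\Bigr\rangle+j\|\mathbf a\|_2^2=0.\qquad\square$$

**Proof of Theorem 2.**

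*Exactness.* On acceptance, Lemma 4 shows that each worker encoded its votes with the code that the owner used to decode them. Hence $\mathbf c'=\mathbf c$. The worker in ring position $l$ received $\mathbf r+(l-1)\mathbf a$ modulo $M$ and knows $\mathbf a$. It therefore recovers $\mathbf r$, $\mathbf a'$, and $\mathbf c$. On rejection, VoteReduce is exact.

*Accuracy of the estimate.* Put $a_i^*=\lfloor(c_i+u)/M\rfloor$. Sampling gives $\mathbb E|\tilde c_i-c_i|\le N/(2\sqrt M)+1$. Averaging over the shift yields

$$\Pr(a_i\ne a_i^*)\le\frac{\mathbb E|\tilde c_i-c_i|}{M}\le N^{-1/5}. \tag{5}$$

Since $|a_i^*-Kc_i/N|<2$, we have $|q_{a_i^*}-c_i/N|\le3/(K+2)$. Consequently,

$$\mathbb E\,|q_{a_i}-c_i/N|=O(N^{-1/5}). \tag{6}$$

*Rejected runs.* By Lemmas 3 and 4, rejection has probability at most $N2^{-\Delta}\le2^{-\sqrt d}$. Every run sends $O(Nd\log N)$ bits. Rejected runs thus contribute $O(d^{-1/2}\log N)$ to $T$.

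It remains to bound accepted runs. We bound their cost by nonnegative functions of the Step 1 coins and take unconditional expectations.

*Steps 2 and 3.* Apart from $O(\sqrt d\log N)$ bits, worker $n$ accounts for

$$-\log A(\mathbf a\mid\mathbf b^{(n)})-\log B(\mathbf b^{(n)}\mid\mathbf a).$$

Add the corresponding nonnegative term for the owner and average over workers. The average of $-\log B(b_i^{(n)}\mid a_i)$ is

$$h(q_{a_i})+\Bigl(\frac{c_i}N-q_{a_i}\Bigr)\log\frac{1-q_{a_i}}{q_{a_i}}.$$

By the definition of $A$, the entropy terms cancel, and coordinate $i$ contributes exactly

$$\log W-1+2\Bigl(\frac{c_i}N-q_{a_i}\Bigr)\log\frac{1-q_{a_i}}{q_{a_i}}. \tag{7}$$

The last logarithm has absolute value at most $\log(K+1)$. By (6), the expectation of (7) is $\log W-1+O(N^{-1/5}\log N)$.

*Other steps.* Step 1 contributes at most $M/N$. Step 4 sends at most $N(1+1/K)$ messages and contributes at most $(1+1/K)(\log M+1/d)$. Step 5 contributes at most $1/d$. By (5), Step 6 contributes at most

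$$\log\frac N{N-1}+N^{-1/5}\log(NK)+O\!\left(\frac{\log(dN)}d\right).$$

Altogether,

$$T\le\log(WM)-1+O\!\left((N^{-1/5}+d^{-1/2})\log N\right).$$

The function $4^h$ has bounded variation, so $W=KJ_2+O(1)$. Also $N\le KM\le N+M$. Thus $\log(WM)=\log N+\log J_2+O(N^{-1/5})$, which proves (2). □

**Remark 1 (Omitting the certificate).** The owner could send $\mathbf r$ directly to every worker and always accept. This protocol is owner-sharded and satisfies the same traffic bound. It is correct whenever all guesses are, so its error is at most $2^{-\sqrt d}$.

## C Optimal Owner-Sharded Aggregation

**Proof of Theorem 3.** Let $\Sigma=\sum_c2^{h(\rho_c)}$ and $\pi(c)=2^{h(\rho_c)}/\Sigma$.

*Lower bound.* Consider one shard, fix the coins, and let $n$ be a worker other than the owner. Then $\Pi_n$ is the history of a single link.

Given a partial history, let $U\times V$ be the set from Lemma 1. Varying the input within $U$ leaves the owner's view unchanged, so worker $n$'s possible next messages form a prefix-free set. Varying the input within $V$ shows the same for the owner's messages to $n$. Complete link histories therefore satisfy Kraft's inequality. Under any input law, the link's expected length is at least

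$$H(\Pi_n)\ge H(X_n,Z),$$

where the inequality follows from Lemma 1.

Generate the coordinates independently as follows. Draw $c\sim\pi$. Draw the owner's vote with mean $c-(N-1)\rho_c\in[0,1]$, and place the remaining positive votes uniformly among the other workers. Given $c$, each of their votes has mean $\rho_c$. The joint entropy of such a vote and the count is

$$H(\pi)+\sum_c\pi(c)h(\rho_c)=\log\Sigma .$$

Summing over coordinates, the $N-1$ links, and all shards gives $T\ge T_{\rm own}(N)$.

*Upper bound.* Since $\rho_{N-c}=1-\rho_c$, the formula

$$P(c\mid b)=2\pi(c)\rho_c^{\,b}(1-\rho_c)^{1-b}$$

defines a probability law for each $b$. It is positive on every feasible pair. Workers send their votes uncompressed. The owner returns the counts to worker $n$ using the Shannon code for the product of $P(\cdot\mid b_i^{(n)})$ over its shard. Both parties know this code, so no length field is needed.

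On one coordinate, let $\rho$ be the fraction of positive votes among the non-owners. Before rounding, the two phases together cost

$$(N-1)\Bigl[\log\Sigma+(\rho-\rho_c)\log\frac{1-\rho_c}{\rho_c}\Bigr],$$

where the second term is zero for $c\in\{0,N\}$. Both $\rho$ and $\rho_c$ lie in the interval defining $\rho_c$, and $\rho_c$ is its point nearest to $1/2$. The second term is therefore nonpositive. Rounding the $N(N-1)$ codewords adds at most $N/d$ to $T$.

*Asymptotics.* Bounded variation of $2^h$ gives $\Sigma=NJ_1+O(1)$. Finally, $4^{h(q)}/2<2^{h(q)}$ for $q\ne1/2$, so $J_2/2<J_1$ and $\gamma<\gamma_{\rm own}$. □

## D Extension to Bounded Integers

Constants in this appendix may depend on $G$. Write $\Gamma(\nu)=\int_0^G2^{\psi_\nu}$.

**Lemma 5 (The extremal law).** *The function $\Gamma$ has a maximizer $\nu$ with full support. Let $p_m$ attain $\psi_\nu(m)$, and set $w=2^{\psi_\nu}/\Gamma(\nu)$. Then $\int w(m)p_m\,dm=\nu$.*

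*Proof.* The expression defining $\psi_\nu$ is jointly upper semicontinuous in $(p,\nu)$ and bounded above. By compactness, $\psi_\nu(m)$ is upper semicontinuous in $\nu$. The reverse Fatou lemma gives the same for $\Gamma$, so a maximizer exists. Its support has at least two points, since $\Gamma(\nu)>0$.

Suppose $\nu(x_0)=0$, and put $\nu_t=(1-t)\nu+t\delta_{x_0}$. For every $m$,

$$2^{\psi_{\nu_t}(m)}\ge(1-t)2^{\psi_\nu(m)}.$$

Let $m$ be interior to the convex hull of the support of $\nu$. Choose a law $p'$ of mean $m$, supported on $\operatorname{supp}\nu\cup\{x_0\}$, with $p'(x_0)=s>0$. Evaluate the objective for $\nu_t$ at $(1-t)p_m+tp'$. The term at $x_0$ is at least $ts\log(1/t)$. By concavity, the remaining terms sum to at least $\psi_\nu(m)-O(t)$. Fatou's lemma now gives $(\Gamma(\nu_t)-\Gamma(\nu))/t\to\infty$ as $t\downarrow0$, contradicting maximality.

Finally, let $\bar p=\int w(m)p_m\,dm$. Jensen's inequality gives

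$$0\ge\log\frac{\Gamma(\bar p)}{\Gamma(\nu)}\ge\int w\,(\psi_{\bar p}-\psi_\nu)\ge\sum_x\bar p(x)\log\frac{\bar p(x)}{\nu(x)}.$$

The last expression is a relative entropy, so $\bar p=\nu$. □

For $0<m<G$, the Gibbs variational principle gives

$$p_m(x)\propto\sqrt{\nu(x)}\,2^{\theta(m)x}, \tag{8}$$

with $\theta(m)$ chosen to make the mean equal to $m$. Hence $p_m$ and $w$ are continuous on $[0,G]$, and $w$ is positive. Equation (8) also gives $\min\{m,G-m\}=O(2^{-|\theta(m)|})$.

**Proof of Theorem 4.**

*Lower bound.* Independently on each coordinate, draw $c\in\{0,\dots,GN\}$ with probability proportional to $w(c/N)$. Choose a vector of $N$ entries with sum $c$ whose empirical law is within $O(1/N)$ of $p_{c/N}$. Such a vector is obtained by rounding $Np_{c/N}$ and then making $O(1)$ unit changes to its entries. Assign the entries to workers in uniformly random order.

Apply Lemma 2 with constant $Q$. Lemma 1 gives $D_n=0$. Riemann sums, Stirling's formula, and Lemma 5 give

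$$\frac{H(Z)}d=\log N-\int w\log w+o(1),\qquad \frac{H(X_n)}d=H(\nu)+o(1),$$

$$\frac{H(X\mid Z)}{Nd}=\int w(m)H(p_m)\,dm+o(1).$$

Lemma 5 also gives $\int w\psi_\nu=2\int w(m)H(p_m)\,dm-H(\nu)$. Therefore

$$T\ge\log N+\int w\,(\psi_\nu-\log w)-o(1)=\log N+\gamma_G-o(1).$$

*Upper bound.* Run Algorithm 1 with the same $M$ and with

$$K=\lceil GN/M\rceil,\qquad m_a=\frac{G(a+1)}{K+2},\qquad B(x\mid a)=p_{m_a}(x),\qquad A(a\mid x)\propto w(m_a)B(x\mid a).$$

On rejection, exchange uncompressed inputs and sums with the owner. For large $N$, we have $K^2<M$, so the protocol remains exact. Since $|\theta(m_a)|=O(\log N)$, all code probabilities remain at least $N^{-O(1)}$. Estimates (5) and (6) hold up to constant factors, with $m_a$ in place of $q_a$.

Only (7) needs to be recomputed. By Lemma 5, the normalizing sum for $A(\cdot\mid x)$ is $(K/G)\nu(x)(1+o(1))$. By (8), the function $\log\nu(x)-2\log p_m(x)$ is affine in $x$ with slope $-2\theta(m)$. Its mean under $p_m$ is $\psi_\nu(m)$. Thus, uniformly in $a$ and $x$,

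$$-\log A(a\mid x)-\log B(x\mid a)=\log(K/G)+\gamma_G-2\theta(m_a)(x-m_a)+o(1).$$

Averaging over workers replaces $x$ by $c_i/N$. The term containing $\theta$ then has expected absolute value $O(N^{-1/5}\log N)$. As in Appendix B, Step 4 contributes $\log M+o(1)$, and all remaining costs are $o(1)$. Since $KM/G=N(1+o(1))$, the total is $\log N+\gamma_G+o(1)$. □
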